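\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Rm}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
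\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How Far Does the Khatri-Rao Product Raise\\ the Order of Restricted Isometry?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The columnwise Khatri-Rao product is known to shrink the restricted isometry
constant (RIC) at a fixed sparsity order. We ask how much it raises the order
itself, when nothing is known about the factors except their RICs. If $d$
matrices with unit-norm columns have $k$-RIC at most $\delta$, we show that for
every $s\ge k$ their product has $s$-RIC at most
$\delta^d\big(1+C_d\,s/(kL)^{d/2}\big)$, where $L=\min\{k,\log(es/k)\}$. As an
inequality between RICs, this is optimal up to $C_d$ for all $d$, $k$ and $s$.
For fixed $\delta\le 1/2$ and $d\ge3$, the product is therefore a restricted
isometry of order proportional to $(k\log k)^{d/2}$. We prove that this order is
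exact for even $d$, and exact up to one factor of $\log k$ for odd $d$. For two
factors, the guaranteed order and the guaranteed Kruskal rank are both
$\Theta\big(k\delta^{-2}\min\{k,\log(1/\delta)\}\big)$. The upper bounds use no
randomness. They rest on the fact that the inner products between the columns of
every restricted isometry obey a subgaussian tail bound in spectral norm.
\end{abstract}

\begin{IEEEkeywords}
Khatri-Rao product, Hadamard product, restricted isometry property, Kruskal rank,
Zarankiewicz problem.
\end{IEEEkeywords}

\section{Introduction}

Let $\A_1,\dots,\A_d$ be real or complex matrices with $n$ columns each, and let
$\va_{t,j}$ be column $j$ of $\A_t$. Their columnwise Khatri-Rao (KR) product is
\begin{equation}
\A_1\odot\cdots\odot\A_d=
\big[\,\va_{1,1}\otimes\cdots\otimes\va_{d,1}\;\;\cdots\;\;
\va_{1,n}\otimes\cdots\otimes\va_{d,n}\,\big].
\end{equation}
We write $\A^{\odot d}$ when all factors equal $\A$. The $k$th order restricted
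isometry constant ($k$-RIC) of a matrix $\A$ is \cite{CT}
\begin{equation}
\delta_k(\A)=\max_{|\cS|\le k}\|\A_\cS^H\A_\cS-\I\|,
\end{equation}
where $\A_\cS$ consists of the columns indexed by $\cS$. The matrix has the
restricted isometry property (RIP) of order $k$ if $\delta_k(\A)<1$.

Khanna and Murthy \cite{KM} proved that two matrices with unit-norm columns satisfy
\begin{equation}\label{eq:KM}
\delta_k(\A\odot\B)\le\max\{\delta_k(\A),\delta_k(\B)\}^2 .
\end{equation}
Both sides refer to the same order $k$, so \eqref{eq:KM} is informative only at
sparsity levels that the factors could already handle. The product has many more
rows than its factors, and one would like it to handle more. This leads to the
question studied here. \emph{If $d$ matrices have $k$-RIC at most $\delta$, up to
which order $s$ must their KR product be a restricted isometry?} The question
combines three directions left open in \cite{KM}: deterministic bounds at orders
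beyond the row count of the factors, products of three or more matrices, and
bounds in terms of the dimensions that do not rely on random entries.

\subsection{Where the question arises}

\subsubsection{Covariance and cumulant matching}
Suppose $\vy=\A\vx$, where $\A$ is real and $\vx$ has independent real entries.
The $d$th cumulant tensor of $\vy$ vectorizes to
$\A^{\odot d}\boldsymbol{\gamma}$, where $\boldsymbol{\gamma}$ lists the $d$th
cumulants of the entries of $\vx$. A main reason to use such statistics is to
resolve more sources than $\A$ itself can; see \cite{PV} for $d=2$.

\subsubsection{Multiway arrays}
An unfolding of a PARAFAC model of order $d+1$ has the form
$(\A_1\odot\cdots\odot\A_d)\A_{d+1}^T$. The conditioning of the KR product
governs the least squares problem for the last factor. Here the factors come from
the data, and they may depend on one another in an arbitrary way.

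\subsection{Related Work}

The Kruskal rank of a KR product grows at least additively \cite{SB}, and so does
its robust version \cite{BCV}. Schur's inequality for Hadamard products extends
\eqref{eq:KM} to the bound $\delta^d$ for $d$ factors. Together with
$\delta_s\le\frac{s-1}{k-1}\delta_k$ \cite{KZ}, this guarantees an order of about
$k/\delta^d$. All these guarantees are linear in $k$.

The closest earlier idea comes from overcomplete tensor decomposition. Anandkumar,
Ge and Janzamin \cite{AGJ}, and later Kileel, Klock and Pereira \cite{KKP}, use the
RIP to split the inner products of a vector with the columns of a matrix into about
$k$ large ones and a remainder of size $O(k^{-1/2})$. Combined with Gershgorin's
theorem, this splitting gives
\begin{equation}\label{eq:gersh}
\delta_s(\A_1\odot\cdots\odot\A_d)\le\delta^d\big(1+s/(k-1)^{d/2}\big).
\end{equation}
We therefore regard the sufficiency of the exponent $d/2$ as implicit in those
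works. We show that \eqref{eq:gersh} misses a factor of $L^{d/2}$, and we supply
the converses.

For random factors, Fengler and Jung \cite{FJ} proved that the \emph{centered} self
KR product of a subgaussian matrix with $m$ rows has the RIP of order $m^2$ up to
logarithms. Their proof uses the results of Adamczak, Litvak, Pajor and
Tomczak-Jaegermann \cite{ALPT}. Our extremal matrices are averages of such
centered products. KR matrices have also been analyzed as random subspace
embeddings \cite{BM}. None of these results applies to arbitrary RIP factors.

K\"ummerle and Mixon \cite{KuM} recently deduced the RIP of an explicit matrix from
sparsity properties of the graph of its large inner products. We argue in the
opposite direction, from the RIP to such graphs. The tool is a spectral form of the
K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{KST}, of the kind proved by Babai and
Guiduli \cite{BG} and by Nikiforov \cite{Nik}.

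\subsection{Main Contributions}

\begin{enumerate}
\item A deterministic bound on the $s$-RIC of a KR product of any number of
matrices, in terms of lower order RICs of the factors (Theorem~\ref{thm:upper}).
The orders may differ from factor to factor.
\item A proof that this inequality is optimal up to a constant depending only on
$d$ (Theorem~\ref{thm:ratio}).
\item Lower bounds at every prescribed value of $\delta$, attained by powers of a
single matrix (Theorem~\ref{thm:lower}). They determine the guaranteed RIP order
for even $d$, and determine it up to one logarithm for odd $d$
(Corollary~\ref{cor:order}).
\item The order of magnitude of the guaranteed Kruskal rank for two factors, and
for any number of factors when $\delta$ is small in terms of $k$
(Theorem~\ref{thm:spark}).
\end{enumerate}

The main idea is that the Gram matrix of a restricted isometry cannot contain a
large rectangle of entries of similar phase and of modulus above $\tau$.
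Forbidding these rectangles forces the graph of entries above $\tau$ to have a
spectral norm that decays like a Gaussian tail in $\tau$.

Secs.~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds.
Secs.~\ref{sec:prelimU} and~\ref{sec:proofU} give the tools for the upper bound and
its proof. Secs.~\ref{sec:prelimL} and~\ref{sec:proofL} do the same for
Theorem~\ref{thm:lower}. Sec.~\ref{sec:concl} concludes, and the remaining proofs
are in the appendices.

\emph{Notation:} The factors of a KR product always have unit $\ell_2$-norm columns,
and may have any numbers of rows. The operator and Frobenius norms are $\|\cdot\|$
and $\|\cdot\|_F$. The Hadamard product is $\circ$, while $|\M|$ and $\M^{\circ q}$
are the entrywise modulus and power. The all-ones matrix is $\J$. Logarithms are
natural. For $2\le k\le s$ we put
\begin{equation}
L(k,s)=\min\{k,\log(es/k)\},
\end{equation}
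and note that $L(k,s)\ge1$ and $kL(k,s)\le s$. The positive constants $c_d,C_d$
depend only on $d$ and may change between occurrences, while $C,C_1,C_2$ are
absolute. We set $\nu=0$ for even $d$ and $\nu=1$ for odd $d$.

\section{Deterministic $s$-RIC Bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $d\ge2$, and let $\A_1,\dots,\A_d$ be real or complex matrices with $n$
unit-norm columns each.

(a) For $2\le k\le s\le n$ and $L=L(k,s)$,
\begin{equation}\label{eq:main}
\delta_s(\A_1\odot\cdots\odot\A_d)\le
\Big(1+10\,s\Big(\frac{6d}{kL}\Big)^{d/2}\Big)\prod_{t=1}^d\delta_k(\A_t).
\end{equation}

(b) For $2\le k_1,\dots,k_d\le s\le n$ and $L_t=L(k_t,s)$,
\begin{equation}\label{eq:mixed}
\delta_s(\A_1\odot\cdots\odot\A_d)\le
\bigg(\binom d2+\frac{(5+\sqrt d)(12d)^{d/2}\,s}{\prod_t\sqrt{k_tL_t}}\bigg)
\prod_{t=1}^d\delta_{k_t}(\A_t).
\end{equation}
\end{theorem}
\begin{proof}
See Sec.~\ref{sec:proofU}.
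\end{proof}

\emph{Remark 1:} In words, the RICs multiply, and the \emph{square roots} of the
orders multiply, each with a logarithmic gain. The row counts play no role, and
$s$ may exceed all of them.

\emph{Remark 2:} The gain offsets the logarithm that is lost in compressive
sensing. Let $d\ge3$, and let $\A$ be \emph{any} matrix with $m$ rows and
$\delta_k(\A)\le1/2$ for some $k\ge\max\{2,\alpha m/\log m\}$. This is the order
that Gaussian matrices reach when $n$ is a fixed power of $m$. By
Corollary~\ref{cor:order} below,
\[
\delta_s(\A^{\odot d})\le1/2\qquad\text{for all } s\le c(\alpha,d)\,m^{d/2},
\]
with no logarithmic factor. For even $d$, no real matrix with $m$ rows does better
by more than a constant. Indeed, the Welch bound \cite{Welch} gives
$\sum_{i,j\in\cS}\ip{\va_i}{\va_j}^d\ge|\cS|^2m^{-d/2}$, so that
$\delta_s(\A^{\odot d})\ge sm^{-d/2}-1$ for $s\le n$.

\section{Lower Bounds}\label{sec:lower}

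First, the coefficient in \eqref{eq:mixed} has the right order for all values of
the parameters.

\begin{theorem}\label{thm:ratio}
For all $d\ge2$ and $2\le k_1,\dots,k_d\le s$, there are real matrices
$\A_1,\dots,\A_d$ with $s$ unit-norm columns such that
\[
\delta_s(\A_1\odot\cdots\odot\A_d)\ge
c_d\Big(1+\frac{s}{\prod_t\sqrt{k_tL_t}}\Big)\prod_{t=1}^d\delta_{k_t}(\A_t)>0 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ratio}.
\end{proof}

The matrices in that proof have nearly orthogonal columns, so they do not locate
the order at which the product stops being a restricted isometry. For this we need
examples with a prescribed $\delta$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $2\le k\le s$, $0<\delta<1$ and $L=L(k,s)$. There is a real matrix
$\A$ with $s$ unit-norm columns such that $\delta_k(\A)\le\delta$ and
\begin{equation}\label{eq:lower}
\delta_s(\A^{\odot d})\ge\frac{c_d}{L^{\nu}}\cdot\frac{\delta^d\,s}{(kL)^{d/2}} .
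\end{equation}
If $\log(es/k)\le k$, then $\A$ can be chosen with at most
$C_d\,\delta^{-2}k\log(es/k)$ rows.
\end{theorem}
\begin{proof}
See Sec.~\ref{sec:proofL}.
\end{proof}

\emph{Remark 3:} The odd case is the delicate one. For even $d$ the numbers
$\ip{\va_i}{\va_j}^d$ are nonnegative, and their sum produces a large eigenvalue.
For odd $d$ and independent symmetrically distributed columns, they have mean zero.
One might therefore expect cancellation to improve the exponent $d/2$, particularly
since the proof of Theorem~\ref{thm:upper} bounds the Gram matrix of the product by
its entrywise modulus. Theorem~\ref{thm:lower} shows that the RIP cannot force such
an improvement.

We can now answer the question in the title. Let $s_d(k,\delta)$ be the largest $s$
such that $\delta_s(\A_1\odot\cdots\odot\A_d)\le1/2$ whenever all factors have
$k$-RIC at most $\delta$. Define
\begin{equation}\label{eq:Q}
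\Lambda=\min\big\{k,\ \log(e\,k^{d/2-1}\delta^{-d})\big\},\qquad
Q=\big(k\Lambda/\delta^2\big)^{d/2}.
\end{equation}

\begin{corollary}\label{cor:order}
For $d,k\ge2$ and $0<\delta\le1/2$,
\[
c_d\,Q\le s_d(k,\delta)\le C_d\,Q\,\Lambda^{\nu}.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}

For fixed $\delta$ and large $k$, the guaranteed order is thus $\Theta(k)$ for two
factors and $\Theta(k^2\log^2k)$ for four. For three factors it lies between
constant multiples of $k^{3/2}\log^{3/2}k$ and $k^{3/2}\log^{5/2}k$.

In Theorem~\ref{thm:lower}, the RIP fails through a large singular value. The last
result gives two regimes in which the product can even be singular at order $O(Q)$.
Let $\sigma_d(k,\delta)$ be the least number of linearly dependent columns in a KR
product of $d$ complex matrices with $k$-RIC at most $\delta$. Thus
$\sigma_d(k,\delta)-1$ is the guaranteed Kruskal rank when there are enough columns.

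\begin{theorem}\label{thm:spark}
For $d,k\ge2$ and $0<\delta\le1/2$, we have $\sigma_d(k,\delta)\ge c_dQ$. If $d=2$,
or if $\Lambda=k$, then also $\sigma_d(k,\delta)\le C_dQ$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:spark}.
\end{proof}

\section{Preliminaries for the Deterministic Bound}\label{sec:prelimU}

\subsection{Hadamard products}

The Gram matrix of a KR product is the Hadamard product of the Gram matrices of its
factors. This is also the starting point of \cite{KM}. Fix an index set $\cS$ and
put $\E_t=(\A_t)_\cS^H(\A_t)_\cS-\I$. These matrices have zero diagonal, so
\begin{equation}\label{eq:gram}
(\A_1\odot\cdots\odot\A_d)_\cS^H(\A_1\odot\cdots\odot\A_d)_\cS-\I
=\E_1\circ\cdots\circ\E_d .
\end{equation}
Schur's inequality $\|\E_1\circ\E_2\|\le\|\E_1\|\|\E_2\|$ \cite[Sec.~5.5]{HJ} then
gives
\begin{equation}\label{eq:schur}
\delta_k(\A_1\odot\cdots\odot\A_d)\le\textstyle\prod_t\delta_k(\A_t).
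\end{equation}
We will often use that $\|\M\|\le\|\M'\|$ whenever $|\M|\le\M'$ entrywise. We also
need the following standard fact.

\begin{proposition}\label{prop:holder}
Let $\M_1,\dots,\M_d$ be entrywise nonnegative matrices of equal size, and let
$q_t\ge1$ satisfy $\sum_t1/q_t=1$. Then
$\|\M_1\circ\cdots\circ\M_d\|\le\prod_t\|\M_t^{\circ q_t}\|^{1/q_t}$.
\end{proposition}
\begin{proof}
The left side equals $\sum_{i,j}x_iy_j\prod_t(\M_t)_{ij}$ for some nonnegative unit
vectors $\vx,\vy$. Apply H\"older's inequality with the weights $x_iy_j$.
\end{proof}

\subsection{A spectral Zarankiewicz bound}

The next lemma is a variant of the bounds in \cite{BG,Nik}. We need it for
nonsymmetric matrices and with a constant that does not depend on $a$, so we give a
proof.

\begin{lemma}\label{lem:kst}
Let $2\le a\le b\le s$ be integers. If $\T\in\{0,1\}^{s\times s}$ has no all-ones
submatrix with $b$ rows and $a$ columns, then $\|\T\|\le2s\,(b/s)^{1/a}$.
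\end{lemma}
\begin{proof}
Take a nonnegative unit vector $\vx$ with $\|\T\vx\|_2=\|\T\|$. Let $\cJ_i$ be the
support of row $i$, and put $y_i=\max\{0,(\T\vx)_i-\sqrt{a-1}\}$. Any $a-1$ or
fewer entries of $\vx$ sum to at most $\sqrt{a-1}$. Summing first over $j_a$, then
over $j_{a-1}$, and so on, we obtain
\[
\sum_{\substack{j_1,\dots,j_a\in\cJ_i\\ \text{distinct}}}x_{j_1}\cdots x_{j_a}
\ \ge\ y_i^a .
\]
Each tuple of $a$ distinct indices lies in fewer than $b$ of the sets $\cJ_i$.
Summing over $i$ gives $\|\vy\|_a^a\le b\|\vx\|_1^a\le b\,s^{a/2}$. Hence
$\|\vy\|_2\le s^{1/2-1/a}\|\vy\|_a\le s(b/s)^{1/a}$. Finally,
$\|\T\vx\|_2\le\|\vy\|_2+\sqrt{(a-1)s}$ and
$\sqrt{(a-1)s}\le s(b/s)^{1/2}\le s(b/s)^{1/a}$.
\end{proof}

\subsection{Subgaussian tails of a restricted isometry}

\begin{lemma}\label{lem:tail}
Let $2\le k\le s$, $L=L(k,s)$ and $\theta=(k-1)^{-1/2}$. Let $\E$ be a Hermitian
$s\times s$ matrix with zero diagonal, all of whose $k\times k$ principal
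submatrices have norm at most $1$. Write $|\E|=\Hm+\N$, where $\Hm$ retains the
entries larger than $\theta$ and $\N$ retains the others. Let $\T_\tau$ be the
$0/1$ matrix that marks the positions with $|E_{ij}|>\tau$. Then
\begin{align}
|E_{ij}|\le1\quad\text{and}\quad\|\Hm^{\circ q}\|&\le1 &&(q\ge2),\label{eq:heavy}\\
\|\T_\tau\|&\le10\,s\,e^{-kL\tau^2/12} &&(0<\tau\le\theta),\label{eq:tail}\\
\|\N^{\circ q}\|&\le10\,s\,\big(6q/(kL)\big)^{q/2} &&(q\ge2).\label{eq:light}
\end{align}
\end{lemma}
\begin{proof}
Any $k-1$ off-diagonal entries of one row lie in a $k\times k$ principal submatrix,
so their $\ell_2$-norm is at most $1$. Thus $|E_{ij}|\le1$, each row of $\Hm$ has
fewer than $k-1$ nonzero entries, and each row of $\Hm$ has $\ell_2$-norm at most
$1$. The symmetric nonnegative matrix $\Hm^{\circ q}$ therefore has row sums at
most $1$, which proves \eqref{eq:heavy}.

If $\tau<5/k$, then $kL\tau^2\le25$, and \eqref{eq:tail} follows from
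$\|\T_\tau\|\le s$ and $e^{25/12}<10$. Suppose that $5/k\le\tau\le\theta$, and set
\[
b=\lfloor k/2\rfloor\ge k/3,\qquad x=\frac{2}{b\tau^2},\qquad a=\lceil x\rceil .
\]
Then $x\ge2(k-1)/b\ge2$ and $x\le2k^2/(25b)\le b$. Consequently
\begin{equation}\label{eq:a}
2\le a\le b,\qquad a\le 3x/2\le 9/(k\tau^2).
\end{equation}
For each fourth root of unity $\omega$, let $\T_{\tau,\omega}$ mark the positions
with $\operatorname{Re}(\omega E_{ij})>\tau/\sqrt2$. Entrywise,
$\T_\tau\le\sum_\omega\T_{\tau,\omega}$.

Suppose that $\T_{\tau,\omega}$ equals one on $\cI\times\cJ$, with $|\cI|=b$ and
$|\cJ|=a$. Since $|\cI\cup\cJ|\le k$, the corresponding submatrix of $\E$ has norm
at most $1$. Testing it on constant vectors shows that its norm exceeds
$\tau\sqrt{ab/2}\ge1$, a contradiction. Lemma~\ref{lem:kst} therefore applies to
each $\T_{\tau,\omega}$. With \eqref{eq:a}, it gives
\[
\|\T_\tau\|\le8s\,(k/s)^{1/a}
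\le8s\exp\Big(-\frac{k\tau^2}{9}\log\frac sk\Big)
\le8e^{2/9}s\exp\Big(-\frac{k\tau^2}{9}\log\frac{es}{k}\Big).
\]
The last step uses $k\tau^2\le k/(k-1)\le2$. Since $8e^{2/9}<10$, this proves
\eqref{eq:tail}.

Finally, $\N^{\circ q}\le\int_0^\theta q\tau^{q-1}\T_\tau\,d\tau$ entrywise. Hence
\[
\|\N^{\circ q}\|\le10s\int_0^\infty q\tau^{q-1}e^{-kL\tau^2/12}\,d\tau
=10s\,\Gamma\Big(\frac q2+1\Big)\Big(\frac{12}{kL}\Big)^{q/2}.
\]
The inequality $\Gamma(u+1)\le u^u$ for $u\ge1$ now gives \eqref{eq:light}.
\end{proof}

\section{Proof of the Deterministic Bound (Theorem~\ref{thm:upper})}\label{sec:proofU}

Fix $\cS$ with $|\cS|=s$, and put $k_t=k$ in case (a). By \eqref{eq:gram}, we must
bound $\|\E_1\circ\cdots\circ\E_d\|$. If some $\delta_{k_t}(\A_t)$ vanishes, then
$\E_t=\mathbf 0$ and there is nothing to prove. Otherwise, divide each $\E_t$ by
$\delta_{k_t}(\A_t)$. The rescaled matrix satisfies the hypothesis of
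Lemma~\ref{lem:tail} at order $k_t$. Write $|\E_t|=\Hm_t+\N_t$ as in that lemma.

(a) Since $\Hm_t$ and $\N_t$ have disjoint supports,
$|\E_t|^{\circ d}=\Hm_t^{\circ d}+\N_t^{\circ d}$. Proposition~\ref{prop:holder}
with all $q_t=d$, followed by \eqref{eq:heavy} and \eqref{eq:light}, gives
\[
\|\E_1\circ\cdots\circ\E_d\|
\le\prod_t\big(\|\Hm_t^{\circ d}\|+\|\N_t^{\circ d}\|\big)^{1/d}
\le1+10s\Big(\frac{6d}{kL}\Big)^{d/2}.
\]

(b) Let $\N_{-t}$ be the Hadamard product of the $\N_u$ with $u\ne t$, and put
$V=\prod_t\sqrt{k_tL_t}$. At each position, the number of nonzero entries among
$\Hm_1,\dots,\Hm_d$ is at least two, exactly one, or zero. All entries of the
$|\E_t|$ are at most $1$, so entrywise
\begin{equation}\label{eq:split}
|\E_1\circ\cdots\circ\E_d|\le
\sum_{t<u}\Hm_t\circ\Hm_u+\sum_t\Hm_t\circ\N_{-t}+\N_1\circ\cdots\circ\N_d .
\end{equation}
We bound each term by Proposition~\ref{prop:holder} and Lemma~\ref{lem:tail}. The
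exponents $(2,2)$ give $\|\Hm_t\circ\Hm_u\|\le1$. The exponent $2$ for $\Hm_t$ and
$2(d-1)$ for each $\N_u$ give
\[
\|\Hm_t\circ\N_{-t}\|
\le\frac{\sqrt{10s}\,(12d)^{(d-1)/2}}{\prod_{u\ne t}\sqrt{k_uL_u}}
\le\sqrt{10}\,(12d)^{(d-1)/2}\,\frac sV ,
\]
where we used $k_tL_t\le s$. The $d$ terms of this type contribute at most
$\sqrt d\,(12d)^{d/2}s/V$ in total. The exponents $(d,\dots,d)$ give
\[
\|\N_1\circ\cdots\circ\N_d\|\le10(6d)^{d/2}s/V\le5(12d)^{d/2}s/V .
\]
Adding these bounds in \eqref{eq:split} and undoing the rescaling proves
\eqref{eq:mixed}. \qed

\section{Preliminaries for the Lower Bound}\label{sec:prelimL}

\subsection{Standard estimates}

\begin{proposition}[Bonami; see {\cite[Thm.~9.21]{OD}}]\label{prop:bonami}
If $f$ is a real polynomial of degree at most $D$ in independent uniform signs and
$q\ge2$, then $(\EE|f|^q)^{1/q}\le(q-1)^{D/2}(\EE f^2)^{1/2}$.
\end{proposition}

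\begin{proposition}[{\cite[Lem.~5.2 and Thm.~5.39]{Ver}}]\label{prop:ver}
(a) The unit sphere of $\mathbb R^q$ has an $\epsilon$-net with at most
$(1+2/\epsilon)^q$ points. (b) If $r\le p$, a $p\times r$ matrix $\W$ of
independent uniform signs satisfies $\|\W\|\le C\sqrt p$ with probability at least
$1-2e^{-p}$.
\end{proposition}

\subsection{A skewed isotropic vector}

Let $r\ge1$ and $p\ge\max\{6,2r\}$ be integers, and put $m=\binom p2$. Index the
coordinates of $\mathbb R^m$ by the edges of the complete graph on $p$ vertices.
With $\W$ as in Proposition~\ref{prop:ver}, define
\begin{equation}\label{eq:xi}
\xi_{uv}=\frac1{\sqrt r}\sum_{h=1}^rW_{uh}W_{vh}\quad(u<v),
\qquad \vb=\frac{\vxi}{\sqrt m}.
\end{equation}
For $r=1$, this is essentially a column of the centered self KR product of
\cite{FJ}. The triangles of the graph will make the odd moments of the inner
products large. The averaging over $h$ makes the tails lighter.

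\begin{lemma}\label{lem:xi}
Let $\vb'$ be an independent copy of $\vb$, and let $d\ge2$.
\begin{enumerate}
\item[(i)] Always $\|\vb\|_2^2\ge1/2$. Moreover, $\|\vb\|_2^2\le C_1$ with
probability at least $1-2e^{-p}$.
\item[(ii)] If $\|\vy\|_2\le\sqrt r/6$, then
$\EE e^{\ip{\vy}{\vxi}}\le e^{15\|\vy\|_2^2}$.
\item[(iii)] $\EE\ip{\vb}{\vb'}^d\ge r^{-\nu}m^{-d/2}$ and
$\EE\ip{\vb}{\vb'}^{2d}\le(2d)^{4d}m^{-d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Separating the diagonal of $\W\W^T$ gives
\[
pr^2+rp(p-1)\|\vb\|_2^2=\|\W\W^T\|_F^2=\|\W^T\W\|_F^2 .
\]
The diagonal of $\W^T\W$ shows that the right side is at least $rp^2$. Hence
$\|\vb\|_2^2\ge(p-r)/(p-1)\ge1/2$. The right side is also at most $pr\|\W\|^2$, so
$\|\vb\|_2^2\le\|\W\|^2/(p-1)$. Now apply Proposition~\ref{prop:ver}(b).

(ii) The variable $\ip{\vy}{\vxi}$ is a sum of $r$ independent copies of a centered
quadratic polynomial $Z$ in signs, with
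$(\EE Z^2)^{1/2}=\eta:=\|\vy\|_2/\sqrt r\le1/6$. By
Proposition~\ref{prop:bonami} and $q!\ge(q/e)^q$,
\[
\EE e^Z\le1+\sum_{q\ge2}\frac{(q\eta)^q}{q!}\le1+\sum_{q\ge2}(e\eta)^q
\le1+2e^2\eta^2\le e^{15\eta^2}.
\]
Raise this to the power $r$.

(iii) We have $\EE\vxi\vxi^T=\I$, so $\EE\ip{\vb}{\vb'}^2=1/m$. The upper bound
follows from Proposition~\ref{prop:bonami} with $D=4$. For the lower bound, expand
\begin{equation}\label{eq:expand}
\EE\ip{\vb}{\vb'}^d=m^{-d}\sum_{e_1,\dots,e_d}
\big(\EE\,\xi_{e_1}\cdots\xi_{e_d}\big)^2,
\end{equation}
where the sum is over all $d$-tuples of edges. A monomial in the signs has
expectation $1$ if all its exponents are even, and $0$ otherwise. Hence
$\EE fg\ge\EE f\,\EE g\ge0$ for polynomials $f,g$ with nonnegative coefficients.
This applies to products of coordinates of $\vxi$.

For even $d$, each of the $m^{d/2}$ tuples with $e_1=e_2$, $e_3=e_4,\dots$ therefore
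contributes at least $1$ to the sum in \eqref{eq:expand}.

For odd $d$, let $(e_1,e_2,e_3)$ be the edges of a triangle, and let $e_4=e_5$,
$e_6=e_7,\dots$. In $\EE\,\xi_{e_1}\xi_{e_2}\xi_{e_3}$, only the terms that use the
same index $h$ three times survive, so this expectation equals $r^{-1/2}$. Each
such tuple thus contributes at least $1/r$. There are
$p(p-1)(p-2)=2m(p-2)\ge m^{3/2}$ choices for $(e_1,e_2,e_3)$, and $m^{(d-3)/2}$
choices for the remaining edges. This proves the claim.
\end{proof}

\section{Proof of the Lower Bound (Theorem~\ref{thm:lower})}\label{sec:proofL}

Put $\ell=\log(es/k)$, and let $s_0=s_0(d)$ be a constant to be fixed in Step~3.

Suppose first that $\ell>k$ or $s<s_0$. Let $\A$ be the positive square root of the
$s\times s$ matrix $\I+(\delta/k)(\J-\I)$. Then $\delta_k(\A)\le\delta$ and
$\delta_s(\A^{\odot d})=(s-1)(\delta/k)^d$. This proves \eqref{eq:lower}, because
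either $L=k$ or $k<s_0$. If $s<s_0$, the number of rows is bounded in terms of $d$.

From now on, assume that $\ell\le k$ and $s\ge s_0$. For an absolute constant
$K\ge4$, to be fixed in Step~2, set
\[
r=\lceil\ell\rceil,\qquad p=\big\lceil K\sqrt{k\ell}/\delta\big\rceil,
\qquad m=\binom p2 .
\]
Then $\ell\le r\le2\ell$, $p\ge\max\{6,2r\}$, and
\begin{equation}\label{eq:m}
\frac{K^2k\ell}{4\delta^2}\le m\le\frac{2K^2k\ell}{\delta^2}.
\end{equation}
Let $\B$ have $s$ independent columns $\vb_j=\vxi_j/\sqrt m$ distributed as in
\eqref{eq:xi}. Let $\A$ have the columns $\vb_j/\|\vb_j\|_2$.

\emph{Step 1: Column norms.}
We have $\log s\le\ell+\log k\le2\sqrt{k\ell}\le p/2$. By Lemma~\ref{lem:xi}(i),
\begin{equation}\label{eq:norms}
1/2\le\|\vb_j\|_2^2\le C_1\qquad\text{for all }j,
\end{equation}
except with probability $2se^{-p}\le2e^{-3}<0.1$.

\emph{Step 2: The RIP of $\A$.}
We follow the decoupling and dyadic splitting strategy of \cite{ALPT}. Let $\G$ be
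the off-diagonal part of $\B^T\B$. Let $D_q$ be the largest norm of a $q\times q$
principal submatrix of $\G$, and let $\beta=\max_{|\cS|\le k}\|\B_\cS\|$. For a
power of two $q$ with $1\le q<k$, put $\ell_q=\log(es/q)\ge\ell$ and
\[
F_q=\sup|\vv^T\G\vw|=\sup|\ip{\B\vv}{\B\vw}| .
\]
The supremum is over real $q$-sparse vectors $\vv,\vw$ with disjoint supports,
$\|\vv\|_2\le1$ and $\|\vw\|_\infty\le q^{-1/2}$.

Fix disjoint nonempty sets $\cI,\cJ$ of size at most $q$. Fix also a unit vector
$\vv$ supported on $\cI$, and a vector $\vw$ equal to $\pm q^{-1/2}$ on $\cJ$ and to
zero elsewhere. Condition on the columns in $\cI$, and write
$\B\vv=\|\B\vv\|_2\,\vy$ with $\|\vy\|_2=1$. Then
\[
\ip{\B\vv}{\B\vw}=\frac{\|\B\vv\|_2}{\sqrt m}\,X,\qquad
X=\sum_{j\in\cJ}w_j\ip{\vy}{\vxi_j}.
\]
For $\lambda=\sqrt{qr}/6$, Lemma~\ref{lem:xi}(ii) gives
$\EE e^{\lambda X}\le e^{15qr/36}\le e^{q\ell_q}$. By Markov's inequality,
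\[
\PP\big(X>60\,\ell_q\sqrt{q/r}\big)\le e^{-9q\ell_q}.
\]
Take a union bound over $\cI$, $\cJ$, the signs of $\vw$, and $\vv$ in a $1/2$-net.
There are at most $(es/q)^{2q}\,2^q\,5^q\le e^{5q\ell_q}$ choices. Convexity extends
the bound to all admissible $\vw$, and passing from the net to all $\vv$ costs a
factor of $2$. Hence, except with probability $\sum_{q\ge1}e^{-4q}<0.1$,
\begin{equation}\label{eq:F}
F_q\le120\,\beta\,\ell_q\sqrt{\frac{q}{rm}}
\qquad\text{for all powers of two }q<k .
\end{equation}

Next, let $\vz$ be a real unit vector with at most $2q$ nonzero entries. Write
$\vz=\vv+\vw$, where $\vv$ retains the $q$ entries of largest modulus. Then $\vw$ is
$q$-sparse and $\|\vw\|_\infty\le q^{-1/2}$, so $|\vv^T\G\vw|\le F_q$. Assign each
coordinate of $\vw$ independently and uniformly to one of two vectors
$\vw',\vw''$. Since $\G$ has zero diagonal,
$\vw^T\G\vw=4\,\EE\,(\vw')^T\G\vw''$, where the expectation is over this assignment.
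Thus $|\vw^T\G\vw|\le4F_q$, and we obtain
\[
D_{\min\{2q,k\}}\le D_q+6F_q,\qquad D_1=0 .
\]
As $\ell_q=\ell+\log(k/q)$, the sum of $\sqrt q\,\ell_q$ over the powers of two below
$k$ is at most $C\sqrt k\,\ell$. By \eqref{eq:F}, $r\ge\ell$ and \eqref{eq:m}, it
follows that
\[
D_k\le C_2\,\beta\,\delta/K .
\]
On the event \eqref{eq:norms}, we also have $\beta^2\le C_1+D_k$. Choose
$K=\max\{4,\,2C_2(1+\sqrt{C_1})\}$. Then $\beta^2\le C_1+\beta$, so
$\beta\le1+\sqrt{C_1}$, and hence $D_k\le\delta/2$. The matrix $\A^T\A-\I$ is $\G$
multiplied on both sides by a diagonal matrix of norm at most $\sqrt2$. Therefore
$\delta_k(\A)\le2D_k\le\delta$.

\emph{Step 3: A large singular value of $\A^{\odot d}$.}
Let $Y=\sum_{i\ne j}\ip{\vb_i}{\vb_j}^d$. Terms with disjoint index pairs are
independent, and at most $4s^3$ ordered pairs of terms share an index.
Lemma~\ref{lem:xi}(iii) gives
\[
\EE Y\ge s(s-1)\,r^{-\nu}m^{-d/2},\qquad
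\operatorname{Var}Y\le4s^3(2d)^{4d}m^{-d}.
\]
By Chebyshev's inequality, $\PP(Y<\EE Y/2)\le64(2d)^{4d}r^2/s$. Since
$r\le2\log(es)$, we can fix $s_0(d)$ so that this is below $0.1$ for all $s\ge s_0$.

Thus there is an outcome for which \eqref{eq:norms}, \eqref{eq:F} and $Y\ge\EE Y/2$
all hold. For this outcome, $\delta_k(\A)\le\delta$. The vector with entries
$z_j=\|\vb_j\|_2^d$ satisfies
\[
\|\A^{\odot d}\vz\|_2^2-\|\vz\|_2^2=Y,\qquad\|\vz\|_2^2\le C_1^d\,s .
\]
Consequently
\[
\delta_s(\A^{\odot d})\ge\frac{s-1}{2C_1^d\,r^{\nu}m^{d/2}} .
\]
Since $r\le2\ell$ and $L=\ell$, both \eqref{eq:lower} and the bound on the number of
rows follow from \eqref{eq:m}. \qed

\section{Conclusions}\label{sec:concl}

We have found, up to a constant depending on the number of factors, the best bound
on the $s$-RIC of a KR product by a multiple of the product of lower order RICs of
its factors. The resulting RIP order $Q$ in \eqref{eq:Q} is guaranteed for arbitrary,
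and arbitrarily dependent, factors. For an even number of factors it cannot be
improved.

Two questions remain. For odd $d$ and prescribed $\delta$,
Corollary~\ref{cor:order} leaves a gap of one factor $\Lambda$. By
Theorem~\ref{thm:ratio}, this gap cannot be closed by improving the coefficient in
\eqref{eq:main}. Also, for $d\ge3$ and fixed $\delta$, we do not know whether the
guaranteed Kruskal rank is $k^{d/2+o(1)}$ or larger.

\appendices

\section{Proof of Theorem~\ref{thm:ratio}}\label{app:ratio}

It suffices to attain each of the two terms separately. For the first, let the first
two columns of every factor have inner product $1/s$, and let all other pairs be
orthogonal. Then the $s$-RIC of the product is
$s^{-d}=\prod_t\delta_{k_t}(\A_t)$.

For the second, let $\Rm_1,\dots,\Rm_{d-1}$ be independent symmetric $s\times s$
matrices with zero diagonal and independent uniform signs above it. Put
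$\Rm_d=\Rm_1\circ\cdots\circ\Rm_{d-1}$. All $d$ matrices have the same distribution,
and their Hadamard product is $\J-\I$.

For a fixed unit vector $\vx$, Hoeffding's inequality gives
$\PP(|\vx^T\Rm_t\vx|>u)\le2e^{-u^2/4}$. The norm of a symmetric matrix is at most
twice the maximum modulus of its quadratic form on a $1/4$-net. Hence the probability
that some $k_t\times k_t$ principal submatrix of $\Rm_t$ has norm above $2u$ is at
most $2(9es/k_t)^{k_t}e^{-u^2/4}$. This is below $1/d$ for
$u=C_d\sqrt{k_t\log(es/k_t)}$. These norms are also at most $k_t$. So there is an
outcome in which, for every $t$, they are all at most $C_d\sqrt{k_tL_t}$.

Since $\|\Rm_t\|\le s-1$, we may set $\A_t=(\I+\Rm_t/s)^{1/2}$. This matrix has
unit-norm columns, and $0<\delta_{k_t}(\A_t)\le C_d\sqrt{k_tL_t}/s$. By
\eqref{eq:gram}, the $s$-RIC of the product is $(s-1)s^{-d}$, which proves the
claim. Replacing $\Rm_1$ by $-\Rm_1$ produces the same deviation at the lower end of
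the spectrum. \qed

\section{Proof of Corollary~\ref{cor:order}}\label{app:order}

Put $\rho=k^{d/2-1}\delta^{-d}\ge1$. Then $\Lambda=\min\{k,\log(e\rho)\}\ge1$ and
$Q=k\rho\Lambda^{d/2}$. For $s\ge k$, write $\ell=\log(es/k)$ and $L=L(k,s)$. We have
\begin{equation}\label{eq:scale}
\frac{\delta^ds}{(kL)^{d/2}}=\frac sQ\Big(\frac\Lambda L\Big)^{d/2},\qquad
\ell=\log(e\rho)+\log\frac sQ+\frac d2\log\Lambda .
\end{equation}

\emph{Lower bound.} Orders $s\le k$ are covered by \eqref{eq:schur}. Let $s=xQ>k$
with $x\le1$. Since $\ell\ge1$, \eqref{eq:scale} gives
$\log(e\rho)\le\ell+\log(1/x)\le\ell\log(e/x)$. Hence $\Lambda\le L\log(e/x)$. By
\eqref{eq:main}, the $s$-RIC of the product is at most
\[
\tfrac14+10(6d)^{d/2}\,x\,\big(\log(e/x)\big)^{d/2}.
\]
This is at most $1/2$ whenever $x\le c_d$.

\emph{Upper bound.} Let $s=\lceil xQ\Lambda^\nu\rceil$ with $x\ge1$, so that
$k\le s\le2xQ\Lambda$. Since $\log\Lambda\le\log(e\rho)$, \eqref{eq:scale} gives
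$\ell\le\gamma\log(e\rho)$, where $\gamma=d/2+2+\log(2x)$. Hence
$L\le\gamma\Lambda$. Theorem~\ref{thm:lower} provides a matrix with
$\delta_k(\A)\le\delta$ and
\[
\delta_s(\A^{\odot d})\ge c_d\,x\,(\Lambda/L)^{d/2+\nu}\ge c_d\,x\,\gamma^{-d/2-1}.
\]
This exceeds $1$ when $x$ is a large enough constant depending on $d$. Appending
orthonormal columns in new coordinates gives counterexamples at all larger orders.
\qed

\section{Proof of Theorem~\ref{thm:spark}}\label{app:spark}

The lower bound follows from Corollary~\ref{cor:order}, since
$\sigma_d(k,\delta)>s_d(k,\delta)$.

\emph{The case $\Lambda=k$.} Here $Q=(k/\delta)^d$. We adapt the sum-set device of
Alon \cite{Alon}. Choose a prime $P$ between $9d^2k/\delta$ and twice this number,
and put $\psi(u)=e^{2\pi\mathrm iu/P}$. Let $\mathcal U$ be the set of nonzero
squares in $\mathbb F_P$, and $\mathcal V$ the set of nonsquares. Each has
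$h=(P-1)/2\ge P/3$ elements. For each of the $P^d$ polynomials $f$ over
$\mathbb F_P$ with degree at most $d$ and $f(0)=0$, let $\A$ have the unit-norm
column
\[
\va_f=\frac1h\Big(\psi\big(f(u)-f(v)\big)\Big)_{u\in\mathcal U,\ v\in\mathcal V}.
\]

Weil's bound \cite[Thm.~5.38]{LN} states that
$|\sum_{w\in\mathbb F_P}\psi(\phi(w))|\le(\deg\phi-1)\sqrt P$ if $1\le\deg\phi<P$.
For $f\ne g$, apply it to $\phi(w)=(f-g)(cw^2)$, with $c=1$ and with $c$ a nonsquare.
It follows that the sums of $\psi((f-g)(u))$ over $\mathcal U$ and over $\mathcal V$
have modulus at most $((2d-1)\sqrt P+1)/2\le d\sqrt P$. Therefore
$|\ip{\va_f}{\va_g}|\le9d^2/P\le\delta/k$, and Gershgorin's theorem gives
$\delta_k(\A)\le\delta$.

Each coordinate of $\sum_f\va_f^{\otimes d}$ has the form
\[
h^{-d}\sum_f\psi\Big(\sum_{t=1}^d\big(f(u_t)-f(v_t)\big)\Big),
\qquad u_t\in\mathcal U,\ v_t\in\mathcal V .
\]
It vanishes unless $\sum_tu_t^j=\sum_tv_t^j$ for $j=1,\dots,d$. Since $P>d$, Newton's
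identities would then force the multisets $\{u_t\}$ and $\{v_t\}$ to coincide. This
is impossible, because $\mathcal U$ and $\mathcal V$ are disjoint. So the columns of
$\A^{\odot d}$ sum to zero, and $\sigma_d(k,\delta)\le P^d\le(18d^2)^dQ$.

\emph{The case $d=2$ and $\Lambda<k$.} Here $\Lambda=\log(e/\delta^2)$ and
$Q=k\Lambda/\delta^2$. Let $m=\lceil KQ\rceil$ with $K\ge1$, let $\U$ be a Haar
distributed $m\times m$ orthogonal matrix, and put $\A=[\,\I\;\;\U\,]$. The outer
products of the columns in each half of $\A$ sum to $\I$. Hence the $2m$ columns of
$\A\odot\A$ are linearly dependent.

The constant $\delta_k(\A)$ is at most the largest norm of a $k\times k$ submatrix of
$\U$. For fixed unit vectors $\vx,\vy$, the spherical cap bound gives
$\PP(|\vx^T\U\vy|>\delta/2)\le2e^{-m\delta^2/8}$. A union bound over supports and
$1/4$-nets yields
\[
\PP\big(\delta_k(\A)>\delta\big)\le2(9em/k)^{2k}e^{-m\delta^2/8}
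\le2\exp\big(2k(\log(18K)+2\Lambda)-Kk\Lambda/8\big).
\]
This is below $1$ for a large absolute constant $K$. Therefore
$\sigma_2(k,\delta)\le2m\le4KQ$. \qed

\end{document}
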